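\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\CD}{\mathcal D}
\newcommand{\CN}{\mathcal N}
\newcommand{\CS}{\mathcal S}
\newcommand{\one}{\mathbf 1}
\newcommand{\dTV}{d_{TV}}

\title{The Sharp Cost of Approximately ReLU-Invariant Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many parameters a family of probability distributions needs in order to contain a given continuous input distribution, such as a Gaussian, and to be invariant under ReLU layers of width $d$ up to an error $\epsilon$. For every $d\ge3$ the answer is $(1+o(1))\,d^2/\epsilon$ as $\epsilon\to0$. It is the same for locally Lipschitz families with error in total variation and for assumed density filters with a continuous update rule and error in the Prokhorov metric. For $d=2$ the cost has order $1/\epsilon$, and for $d=1$ it is bounded.

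Behind this lies an all-or-nothing law. Storing the weights describes the output distribution of a network with $L$ layers by $d^2L+O(d)$ numbers. We prove that for $d\ge 3$ every regular description by $(1-\gamma)d^2L$ numbers misses all but an exponentially small fraction of the mass of some output distribution.

Finally, for $d\ge22$, filters still need order $d^2/\epsilon$ parameters when all weights and activations are bounded by an absolute constant.
\end{abstract}

\section{Introduction}

When the input of a neural network $F=f_L\circ\dots\circ f_1$ is random with distribution $\mu$, the prediction has distribution $F_*\mu$. A standard way to approximate it without sampling is Assumed Density Filtering (ADF) \cite{BK,Minka}. One fixes a parametrised family of distributions, pushes the current member through one layer, and replaces the result by another member:
\begin{equation}\label{eq:adf}
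 \mu_0=\mu,\qquad \mu_\ell\approx(f_\ell)_*\mu_{\ell-1}\quad\text{for}\quad \ell=1,\dots,L .
\end{equation}

Macdonald and W\"aldchen \cite{MW} showed that for ReLU layers this replacement cannot be avoided. In width $d\ge2$, a locally Lipschitz family for which \eqref{eq:adf} always holds with equality consists of finitely supported measures.

Their theorem does not say how large the error has to be. It leaves room for a family whose error decays exponentially in the number of parameters, and such a family would serve every practical purpose. It also leaves room for a cost of order $\epsilon^{-d}$, as for a histogram. The question that matters for ADF is therefore the cost of \emph{approximate} invariance.\footnote{A comment left in the arXiv source file of \cite{MW} names this as the next step.} We answer it here.

\subsection{Contribution}

Let $N(\epsilon)$ be the least number of parameters that allows an error of at most $\epsilon$ in each step of \eqref{eq:adf}. We prove that, as $\epsilon\to0$,
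\begin{equation}\label{eq:law}
 N(\epsilon)=\begin{cases}
 O(1),& d=1,\\
 \Theta(1/\epsilon),& d=2,\\
 (1+o(1))\,d^2/\epsilon,& d\ge3 .
 \end{cases}
\end{equation}
Up to the rescaling of neurons, a layer has $d^2$ parameters. So $d^2/\epsilon$ is the cost of writing down $1/\epsilon$ layers, which is the depth at which the accumulated error can reach one. For $d\ge3$, no choice of family improves on this even by a constant factor.

We also prove a strong converse at fixed depth. A description that saves any fixed fraction of the $d^2L$ parameters has worst-case error $1-e^{-\Omega(L)}$.

The main step is to construct networks whose output distribution is an erasure code for their weights. Every part of the distribution that has mass at least $e^{-cL}$ locally determines nearly $d^2L$ parameters.

The closest result of this kind concerns the \emph{functional dimension} of Grigsby et al.\ \cite{GLMW}, which counts the parameters that are locally determined by the whole network function. Following \cite{RK,GLR}, Grillo and Mont\'ufar \cite{GM} showed that every architecture of width at least two attains the expected value. In our problem only the output distribution is observed, and the approximating family may discard almost all of it. The family also chooses which part to keep.

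We use several known ideas. These are the Hausdorff dimension argument of \cite{MW}, the recovery of a neuron from its kinks \cite{RK}, iterated tent maps \cite{Tel}, bit extraction \cite{BMM}, and topological lower bounds for continuous encodings \cite{DHM}.

\subsection{Applications}

\paragraph{Uncertainty Quantification}
Gaussian ADF is used to propagate input noise through trained networks \cite{GR}. Kuang and Lin \cite{KL} give exact moment matching formulas and, for smooth activations, error bounds at small input variance. Wu et al.\ \cite{Wu} show that propagating cumulants can outperform sampling for wide random networks of fixed depth. Our results limit what is possible without such assumptions. For example, a continuous scheme based on mixtures of $R$ Gaussians has worst-case error at least of order $1/R$ per layer.

\paragraph{Explainable Artificial Intelligence}
Rate-distortion explanations \cite{MWHK} randomise part of the input and track the effect with ADF. By Theorem~\ref{thm:strong}, no continuous summary that is substantially smaller than the network can track the full output distribution for all weights.

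\paragraph{Bayesian Networks}
Probabilistic backpropagation \cite{HLA} performs ADF through layers with random weights. Deterministic layers are the case of zero weight variance, so our lower bounds apply to every guarantee that includes this case.

\subsection{Outline of the Paper}

Section~\ref{sec:results} contains the definitions and results. Section~\ref{sec:main} derives the lower bounds from two lemmas, which are proved in Sections~\ref{sec:exist} and~\ref{sec:incomp}. The matching constructions are in Section~\ref{sec:reverse}, followed by a discussion in Section~\ref{sec:discussion}. Appendix~\ref{sec:bounded} treats bounded weights.

\section{Characterisation of Approximately Invariant Families}\label{sec:results}

\subsection{Preliminaries}

Let $\varrho(x)=\max\{0,x\}$ act componentwise. A \emph{layer} is a map $f_w(x)=\varrho(Wx+b)$ on $\R^d$, where $w=(W,b)\in\R^{d^2+d}$. A \emph{network of depth $L$} is a composition $F_w$ of $L$ layers, where $w\in\R^{L(d^2+d)}$. Norms are Euclidean unless marked otherwise.

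Let $\CD$ be the set of Borel probability measures on $\R^d$. We write $d_P$ for the Prokhorov metric and set
\[
 \dTV(\mu,\nu)=\min\PP(X\ne Y),\qquad \Delta(\mu,\nu)=\min\PP(\|X-Y\|>1),
\]
with both minima taken over couplings of $X\sim\mu$ and $Y\sim\nu$. The first is the total variation distance. The second only counts mass that has to move by more than one unit.

By Strassen's theorem \cite{Str}, $d_P(\mu,\nu)\le r$ implies that some coupling satisfies $\PP(\|X-Y\|>r)\le r$. Hence
\[
 \Delta\le d_P\le\dTV .
\]
By Markov's inequality, $\Delta$ is also at most the Wasserstein distance $W_1$. A lower bound for $\Delta$ therefore holds for all of these distances.

There are two natural ways to make \eqref{eq:adf} precise. The first relaxes the definition in \cite{MW}.

\begin{definition}[Approximate Invariance]
A \emph{regular $n$-parameter family} is a locally Lipschitz map $p\colon\Omega\to(\CD,d_P)$ with $\Omega\subseteq\R^n$. It is \emph{$\epsilon$-invariant} if for every $\omega\in\Omega$ and every layer $f$ there is an $\omega'\in\Omega$ with $\dTV(p(\omega'),f_*p(\omega))\le\epsilon$.
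\end{definition}

The second places no condition on $p$ and allows weaker notions of error. In exchange, the next parameter has to be chosen continuously.

\begin{definition}[Filter]
An \emph{$n$-dimensional filter} consists of a separable metric space $\Omega$ of covering dimension at most $n$, an arbitrary map $p\colon\Omega\to\CD$, and a continuous update rule $U\colon\Omega\times\R^{d^2+d}\to\Omega$. It has \emph{$\Delta$-error at most $\epsilon$} if
\[
 \Delta\big(p(U(\omega,w)),(f_w)_*p(\omega)\big)\le\epsilon\quad\text{for all }\omega\text{ and }w .
\]
The $d_P$-error and the $\dTV$-error are defined in the same way.
\end{definition}

A family or filter \emph{contains} $\mu$ if $\mu\in p(\Omega)$.

\begin{example}[Gaussian ADF]
Let $\Omega$ be the set of pairs of a mean and a covariance matrix, let $p$ assign the corresponding Gaussian, and let $U$ match the first two moments. This is a filter of dimension $d(d+3)/2$.
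\end{example}

The weak error of the second definition cannot be combined with the free choice of $\omega'$ in the first. Indeed, linear interpolation through a countable dense subset of $(\CD,d_P)$ gives a regular one-parameter family that approximates every measure in $d_P$.

Since Dirac measures form an invariant family, we also need a condition on the input.

\begin{assumption}\label{asm}
The first marginal of $\mu\in\CD$ has a bounded density and a finite first moment.
\end{assumption}

Outside Theorem~\ref{thm:bounded} and its proof, $C$ denotes a constant that depends only on $d$ and $\mu$ and may change from line to line.

\subsection{The Main Result}

\begin{theorem}[Cost of Approximate Invariance]\label{thm:main}
Let Assumption~\ref{asm} hold and let $0<\epsilon<\frac12$. Suppose that $\mu$ is contained in an $\epsilon$-invariant regular $n$-parameter family, or in an $n$-dimensional filter with $\Delta$-error at most $\epsilon$. Then
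\[
 n\ge\frac{d^2}{\epsilon}-\frac{C\log(1/\epsilon)}{\sqrt\epsilon}\quad\text{if }d\ge3,
 \qquad\qquad n\ge\frac1{4\epsilon}-3\quad\text{if }d=2 .
\]
\end{theorem}

The next theorem also covers methods that see all layers at once.

\begin{theorem}[All or Nothing]\label{thm:strong}
Let Assumption~\ref{asm} hold, let $d\ge3$, and let $0<\gamma<1$. There is a $c>0$ such that the following holds for all large $L$ and all $n\le(1-\gamma)d^2L$.
\begin{enumerate}
\item[(i)] For every regular $n$-parameter family $p$ there is a network $F$ of depth $L$ with
\[
 \dTV(p(\omega),F_*\mu)\ge1-e^{-cL}\quad\text{for all }\omega\in\Omega .
\]
\item[(ii)] Let $\Omega$ be a separable metric space of covering dimension at most $n$. For every continuous encoder $\mathcal E\colon\R^{L(d^2+d)}\to\Omega$ and every decoder $p\colon\Omega\to\CD$ there is a $w$ with
\[
 \Delta\big(p(\mathcal E(w)),(F_w)_*\mu\big)\ge1-e^{-cL}.
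\]
\end{enumerate}
\end{theorem}

Both theorems are matched by a reverse statement.

\begin{theorem}\label{thm:reverse}
Let $d\ge1$, $\mu\in\CD$, and $0<\epsilon<1$.
\begin{enumerate}
\item[(i)] For $n=d^2\lceil1/\epsilon\rceil+2d+1$, the measure $\mu$ is contained in an $\epsilon$-invariant regular $n$-parameter family and in an $n$-dimensional filter with $\dTV$-error at most $\epsilon$. If $d=1$, then $n=5$ suffices.
\item[(ii)] For $n=d^2L+d+1$, there are a regular $n$-parameter family and an $n$-dimensional encoder--decoder pair that approximate $F_*\mu$ within $\epsilon$ in $\dTV$ for every network $F$ of depth $L$.
\end{enumerate}
\end{theorem}

Thus \eqref{eq:law} holds for regular families, and for filters with error measured by any of $\Delta$, $d_P$ and $\dTV$.

The networks behind the sharp constant have large weights. The order $d^2/\epsilon$ does not depend on this.

\begin{theorem}[Bounded Weights]\label{thm:bounded}
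There are absolute constants $c,C>0$ with the following property. Let $d\ge22$, let $\mu$ be uniform on $[0,1]^d$, and let $\epsilon$ be small enough in terms of $d$. Suppose that an $n$-dimensional filter contains $\mu$ and has $d_P$-error at most $\epsilon$ on all layers with weights and biases in $[-C,C]$. Then $n\ge c\,d^2/\epsilon$. The proof only uses networks whose activations on $[0,1]^d$ lie in $[0,C]$.
\end{theorem}

\subsection{High-Level Proof Strategy}

An $\epsilon$-invariant family can misplace mass $\epsilon$ in each layer. After slightly fewer than $1/\epsilon$ layers, a small part of the true output distribution must still be in the right place. We want every such part to reveal nearly all the weights. The polygonal arcs of \cite{MW} are not suited to this, because each of their segments carries its own parameter and can be discarded separately.

We first round the input to finitely many points on a line. We then send these points through many blocks of layers. Within a block, each neuron switches at $d$ points of the line, and these points can be moved independently. This accounts for $d^2$ parameters per layer. Between blocks, a few layers fold the line many times, so that the positions of an input in different blocks become independent. A set of inputs that avoids many switch points must then have exponentially small mass.

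It follows that one distribution can be close to the outputs of only a bounded number of small clusters of weights. Hausdorff dimension turns this into a bound for families, and Lebesgue's covering theorem turns it into a bound for filters.

\section{Proof of the Main Result (Theorems~\ref{thm:main} and~\ref{thm:strong})}\label{sec:main}

\begin{definition}[Codes]\label{def:code}
Let $k\ge1$ and $0<\eta<1$. A \emph{$(k,\eta)$-code of depth $L$} consists of a closed cube $I\subset\R^k$, networks $(F_u)_{u\in I}$ of depth $L$ whose weights depend continuously on $u$, and a Borel partition $A_0,\dots,A_M$ of $\R^d$, with two properties.
\begin{enumerate}
\item[(a)] For $1\le m\le M$, the network $F_u$ has a constant value $y_m(u)$ on $A_m$.
\item[(b)] Call $S\subseteq\{1,\dots,M\}$ \emph{large} if $\mu(A_0)+\sum_{m\in S}\mu(A_m)\ge\eta$. There is a $c_*>0$ such that
\[
 \max_{m\in S}\|y_m(u)-y_m(u')\|\ge c_*\|u-u'\|
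\]
for all large $S$ and all $u,u'\in I$.
\end{enumerate}
\end{definition}

The proof rests on the following two results.

\begin{lemma}[Existence]\label{lem:exist}
Let Assumption~\ref{asm} hold.
\begin{enumerate}
\item[(i)] Let $d\ge3$, $0<\eta\le\frac12$, and let $B\ge2$ be a power of two. There is a $(k,\eta)$-code of depth $L$ with
\begin{equation}\label{eq:k}
 k\ge d^2L-C\Big(\frac{L\log B}{B}+B\log\frac1\eta\Big)
\end{equation}
whenever the right-hand side is positive.
\item[(ii)] Let $d=2$ and $M\ge4$. There is a $(\lfloor M/2\rfloor-1,\frac12)$-code of depth $M+1$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Incompressibility]\label{lem:incomp}
Suppose that a $(k,\eta)$-code of depth $L$ exists. Let $n<k$ and $\eta<\eta'\le1$.
\begin{enumerate}
\item[(i)] For every regular $n$-parameter family there is a network $F$ of depth $L$ such that $\dTV(p(\omega),F_*\mu)>1-\eta'$ for all $\omega$.
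\item[(ii)] For every encoder and decoder as in Theorem~\ref{thm:strong}(ii) there is a $w$ such that $\Delta(p(\mathcal E(w)),(F_w)_*\mu)>1-\eta'$.
\item[(iii)] If $L\epsilon<1-\eta$, then $\mu$ is contained in no $\epsilon$-invariant regular $n$-parameter family and in no $n$-dimensional filter with $\Delta$-error at most $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that the claimed bound is positive. For $d\ge3$, take $\eta=\epsilon$, $L=\lceil1/\epsilon\rceil-2$, and a power of two $B\in[\epsilon^{-1/2},2\epsilon^{-1/2}]$. Then $L\epsilon<1-\eta$, and \eqref{eq:k} gives
\[
 k\ge d^2/\epsilon-C\epsilon^{-1/2}\log(1/\epsilon).
\]
For $d=2$, take $M=\lceil1/(2\epsilon)\rceil-2$. Then $(M+1)\epsilon<\frac12$ and $k\ge1/(4\epsilon)-3$. In both cases Lemma~\ref{lem:incomp}(iii) shows that $n\ge k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
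Let $C$ be the constant in \eqref{eq:k}. Fix $B$ with $C(\log B)/B\le\gamma/3$, and then $c>0$ with $2CBc\le\gamma/3$. For large $L$ and $\eta=e^{-2cL}$ we obtain a code with $k\ge d^2L-2\gamma L/3>n$. Now apply Lemma~\ref{lem:incomp} with $\eta'=e^{-cL}$.
\end{proof}

\section{Proof of Lemma~\ref{lem:exist}: Existence of Codes}\label{sec:exist}

Until Section~\ref{sec:two} we assume $d\ge3$. For an integer $N\ge1$ let
\[
 Z_N(t)=\operatorname{dist}(Nt,2\Z).
\]
This zigzag maps each interval $[\frac{j-1}N,\frac jN]$ affinely onto $[0,1]$, and $Z_N\circ Z_{N'}=Z_{NN'}$.

\subsection{A Probe Curve}

Put $E_e=[\frac{e-1}d,\frac ed]$ for $e=1,\dots,d$. By a \emph{spline} we mean a continuous function on $[0,1]$ that is affine on each $E_e$. It is determined by its values at the $d+1$ \emph{knots} $0,\frac1d,\dots,1$.

\begin{lemma}\label{lem:probe}
There is a vector $P=(P_1,\dots,P_d)$ of splines with rational knot values such that:
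\begin{enumerate}
\item[(a)] each $P_i$ has exactly one zero $\rho_{ie}$ in $E_e$, and these $d^2$ zeros are distinct and are not knots;
\item[(b)] $\max_iP_i>0$ on $[0,1]$;
\item[(c)] for each $i$, the $d$ points $\varrho(P(\rho_{ie}))$, $e=1,\dots,d$, are affinely independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $P_1=\frac34-Z_d$. For $i\ge2$, choose $P_i$ negative where $Z_d=0$ and positive where $Z_d=1$. Place its zero on $E_i$ at $Z_d=\frac14$, and its zero on every other $E_e$ at $Z_d=\frac12$. This is possible because the knot values can be chosen one after another. Property (b) holds, since $P_1>0$ where $Z_d<\frac34$ and $P_2>0$ where $Z_d>\frac12$.

Let $i\ge2$, and suppose that $\sum_ec_e=0$ and $\sum_ec_e\varrho(P(\rho_{ie}))=0$. For $j\notin\{1,i\}$, the $j$-th coordinate of $\varrho(P(\rho_{ie}))$ is non-zero exactly when $e=j$, so $c_j=0$. The first coordinate then gives $c_1/4+c_i/2=0$. Together with $c_1+c_i=0$ this proves (c) for $i\ge2$.

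These properties survive small changes of the knot values. So does the fact that $P_2,\dots,P_d$ are positive at the zeros of $P_1$. A small generic rational perturbation makes all zeros distinct and makes $1,P_1,\dots,P_d$ a basis of the splines.

Now $\varrho(P(\rho_{1e}))=P(\rho_{1e})$. An affine dependence among these points therefore gives $\sum_ec_eg(\rho_{1e})=0$ for every spline $g$. A spline can take arbitrary values at one interior point of each $E_e$, so all $c_e$ vanish. This proves (c) for $i=1$.
\end{proof}

By continuity we can fix a rational $\kappa>0$ so small that the following hold.
\begin{enumerate}
\item[(P1)] The $d^2$ intervals $\{t\in E_e:0\le P_i(t)\le\kappa\}$ are disjoint and contain no knot.
\item[(P2)] We have $\max_iP_i>\kappa$ on $[0,1]$.
\item[(P3)] For each $i$ and all $0\le\alpha\le\beta\le\kappa$, the $d$ points $\varrho(P(t)-\alpha\one)$ with $P_i(t)=\beta$ are affinely independent.
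\end{enumerate}
We also fix a rational number $a_0$ and a rational vector $a$ without zero entries such that
\[
 h(t)=a_0+\langle a,\varrho(P(t)-\kappa\one)\rangle
\]
maps $[0,1]$ into $[0,1]$ and has non-zero slope on every affine piece. Such a choice exists because, by (P2), each of the finitely many slopes is a non-zero linear form in $a$. All these data depend only on $d$.

\subsection{A Single Block}

For $\theta=(W_\ell,b_\ell)_{\ell=1}^B\in\R^{B(d^2+d)}$ define
\[
 x^0=\varrho(P(t)),\qquad x^\ell=\varrho(W_\ell x^{\ell-1}+b_\ell),\qquad h_\theta(t)=a_0+\langle a,x^B\rangle .
\]
Let $\theta^\circ$ be the parameter in which every $W_\ell$ is the identity and $b_\ell=-(\kappa/B)\one$. At $\theta^\circ$ we have $x^\ell=\varrho(P(t)-(\ell\kappa/B)\one)$, so $h_{\theta^\circ}=h$. The pre-activation of neuron $i$ in layer $\ell$ has the same sign as $P_i(t)-\ell\kappa/B$.

For $0\le\ell\le B$ let $\tau_{\ell ie}$ be the point of $E_e$ where $P_i=\ell\kappa/B$. The $Bd^2$ distinct points with $\ell\ge1$ are the \emph{switch points}.

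The function $h$ is affine with rational coefficients on each interval in (P1). Hence $h(\tau_{\ell ie})$ is an affine function of $\ell/B$ whose rational coefficients do not depend on $B$. So there is a positive integer $D$, depending only on $d$, such that $h$ maps all knots and all $\tau_{\ell ie}$ into the grid $(DB)^{-1}\Z$. The \emph{block} is
\[
 \Phi_\theta=Z_{DB}\circ h_\theta .
\]

The components of $[0,1]\setminus h^{-1}((DB)^{-1}\Z)$ are called \emph{cells} and are numbered $1,\dots,J$. All knots and all $\tau_{\ell ie}$ are endpoints of cells. Thus $h$ maps each cell affinely onto an open grid interval, and $\Phi_{\theta^\circ}$ maps each cell affinely onto $(0,1)$. With $C_0=D\max|h'|$, the cell lengths $\pi_j$ satisfy
\begin{equation}\label{eq:cells}
 \sum_j\pi_j=1,\qquad \pi_j\ge\frac1{C_0B},\qquad J\le C_0B .
\end{equation}

On cell $j$ the map $x^0$ is affine, and at $\theta^\circ$ all pre-activations of the $B$ layers have constant non-zero signs. Freeze this affine branch of $x^0$, this activation pattern, and the corresponding branch of $Z_{DB}$. This gives functions $h^j_\theta$ and $\Phi^j_\theta$ that are affine in $t\in\R$ and polynomial in $\theta$. If $t_0$ lies in cell $j$, they agree with $h_\theta$ and $\Phi_\theta$ for $(t,\theta)$ near $(t_0,\theta^\circ)$.

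For $\theta$ near $\theta^\circ$ their slopes are non-zero. For a direction $\xi\in\R^{B(d^2+d)}$ we can therefore define the affine function
\[
 v^j(\xi)=\frac{\partial_\xi\Phi^j_\theta}{(\Phi^j_\theta)'}=\frac{\partial_\xi h^j_\theta}{(h^j_\theta)'} .
\]
Here $\partial_\xi$ is the directional derivative in $\theta$, and a prime denotes the slope in $t$.

\begin{lemma}\label{lem:block}
Arbitrarily close to $\theta^\circ$ there are parameters $\theta$ such that, for every $G\subseteq\{1,\dots,J\}$, the linear space
\[
 \{\xi:\ v^j(\xi)\text{ is the same function for all }j\in G\}
\]
has codimension at least $Bd^2-2-2(J-|G|)$.
\end{lemma}

\begin{proof}
Consider a switch point $\tau=\tau_{\ell ie}$ and its two adjacent cells $j$ and $j'$. By (P1), they share the branch of $x^0$, and their patterns differ only in neuron $(\ell,i)$. Let $q_\theta(t)$ be the frozen pre-activation of this neuron. At $\theta^\circ$ its slope is $P_i'\ne0$, so its zero $\tau(\theta)$ depends smoothly on $\theta$ near $\theta^\circ$.

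\emph{The switch points move independently.} The function $\tau(\theta)$ depends only on the layers before $\ell$ and on the incoming weights and bias of neuron $(\ell,i)$. At $\theta^\circ$, its gradient with respect to the latter is a non-zero multiple of $(x^{\ell-1}(\tau),1)$. For $e=1,\dots,d$ these vectors are linearly independent by (P3). The Jacobian of $\theta\mapsto(\tau_{\ell ie}(\theta))_{\ell\ge1,i,e}$ is thus block triangular, with diagonal blocks of full row rank. It has rank $Bd^2$ at $\theta^\circ$, and hence nearby.

\emph{Every switch point is a kink.} We have
\[
 h^j_\theta-h^{j'}_\theta=\pm g(\theta)\,q_\theta,\qquad
 g(\theta)=a^\top\Pi_BW_B\cdots\Pi_{\ell+1}W_{\ell+1}\mathbf e_i ,
\]
where the diagonal $0$--$1$ matrices $\Pi_{\ell+1},\dots,\Pi_B$ record the frozen pattern. For $\ell=B$ this means $g=a_i$. By (P2), none of these matrices is zero. Distinct paths through active neurons contribute distinct monomials to $g$, and $a$ has no zero entry, so $g$ is a non-zero polynomial. Choose $\theta$ near $\theta^\circ$ at which none of these $Bd^2$ polynomials vanishes. Then $(h^j_\theta)'\ne(h^{j'}_\theta)'$ at every switch point.

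\emph{Counting.} Suppose that $v^j(\xi)=v$ for all $j\in G$. At least $Bd^2-2(J-|G|)$ switch points have both adjacent cells in $G$. For each of them, differentiating $h^j_\theta(\tau(\theta))=h^{j'}_\theta(\tau(\theta))$ gives
\[
 \big((h^j_\theta)'-(h^{j'}_\theta)'\big)\big(\partial_\xi\tau+v(\tau(\theta))\big)=0,
\]
so $\partial_\xi\tau=-v(\tau(\theta))$. The linear map that sends $\xi$ to the velocities $\partial_\xi\tau$ of these switch points is surjective. Since $v$ is affine, it sends the space in the lemma into a space of dimension at most two. The codimension bound follows.
\end{proof}

\subsection{Composing the Blocks}

For $\Theta=(\theta_1,\dots,\theta_K)$ let $H_\Theta=\Phi_{\theta_K}\circ\dots\circ\Phi_{\theta_1}$. For a word $s\in\{1,\dots,J\}^K$ let
\[
 H^s_\Theta=\Phi^{s_K}_{\theta_K}\circ\dots\circ\Phi^{s_1}_{\theta_1},
\]
and let $Q_s$ be the set of points whose orbit under $\Phi_{\theta^\circ}$ starts in cell $s_1$ and then visits the cells $s_2,\dots,s_K$. Each cell is mapped affinely onto $(0,1)$, so $Q_s$ is an open interval of length $\pi_{s_1}\cdots\pi_{s_K}$. These intervals partition $[0,1]$ up to finitely many points.

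Given $M$, choose $\zeta\in(0,1)$ such that each of the points
\[
 t_m=(m-\zeta)/M,\qquad m=1,\dots,M,
\]
lies in some $Q_s$. For $\Theta$ in a small neighbourhood of $(\theta^\circ,\dots,\theta^\circ)$, the orbits of these finitely many points use the same cells, patterns and branches. There we have $H_\Theta(t_m)=H^s_\Theta(t_m)$ whenever $t_m\in Q_s$. Fix $\Theta^*=(\theta,\dots,\theta)$ in this neighbourhood, with $\theta$ as in Lemma~\ref{lem:block}.

\begin{lemma}\label{lem:rank}
Let $0<\delta\le1$, and let $S\subseteq\{1,\dots,M\}$ satisfy $|S|\ge\delta M+J^K$. At $\Theta^*$, the Jacobian of $\Theta\mapsto(H_\Theta(t_m))_{m\in S}$ has rank at least
\[
 K(Bd^2-2)-2C_0B\log(1/\delta).
\]
\end{lemma}

\begin{proof}
Let $\CS$ be the set of words $s$ such that $Q_s$ contains at least two points $t_m$ with $m\in S$. An interval $Q_s$ contains at most $M|Q_s|+1$ of the points $t_m$. Hence $|S|\le M\sum_{s\in\CS}|Q_s|+J^K$, and so $\sum_{s\in\CS}|Q_s|\ge\delta$.

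Fix $r\in\{1,\dots,K\}$. For each prefix of length $r-1$, consider the set of letters that follow it in words of $\CS$. Among these sets choose one, $G_r$, with maximal total length $\sigma_r=\sum_{j\in G_r}\pi_j$. Summing over the letters from the last to the first gives
\[
 \delta\le\sum_{s\in\CS}\pi_{s_1}\cdots\pi_{s_K}\le\sigma_1\cdots\sigma_K .
\]
By \eqref{eq:cells} and the inequality $1-\sigma\le\log(1/\sigma)$, it follows that
\begin{equation}\label{eq:missing}
 \sum_{r=1}^K(J-|G_r|)\le C_0B\sum_{r=1}^K(1-\sigma_r)\le C_0B\log(1/\delta).
\end{equation}

Let $\Xi=(\xi_1,\dots,\xi_K)$ lie in the kernel of the Jacobian. For $s\in\CS$, the affine function $\partial_\Xi H^s_\Theta$ vanishes at two points and is therefore zero. Write $H^s_{<r}$ for the composition of the first $r-1$ factors of $H^s_{\Theta^*}$. This is an invertible affine map. After division by the slope of $H^s_{\Theta^*}$, the chain rule gives
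\begin{equation}\label{eq:chain}
 \sum_{r=1}^K\frac{v^{s_r}(\xi_r)\circ H^s_{<r}}{(H^s_{<r})'}=0\qquad\text{for all }s\in\CS .
\end{equation}

Let $V_r$ be the space of kernel elements with $\xi_{r+1}=\dots=\xi_K=0$. Take $\Xi\in V_r$ and apply \eqref{eq:chain} to the words that begin with the prefix defining $G_r$. The first $r-1$ terms and the map $H^s_{<r}$ depend only on this prefix, and the terms after the $r$-th vanish. So $v^j(\xi_r)$ is the same for all $j\in G_r$.

The map $\Xi\mapsto\xi_r$ on $V_r$ has kernel $V_{r-1}$. Lemma~\ref{lem:block} now yields
\[
 \dim V_r-\dim V_{r-1}\le B(d^2+d)-\big(Bd^2-2-2(J-|G_r|)\big).
\]
We have $V_0=\{0\}$, and $V_K$ is the whole kernel. Summing over $r$ and using \eqref{eq:missing} proves the claim.
\end{proof}

\subsection{Assembling the Network}

\begin{proof}[Proof of Lemma~\ref{lem:exist}(i)]
We use the following observation. On a bounded set of inputs, a layer with three neurons can pass on two real numbers and evaluate one ReLU of an affine function of them. To pass on a number, add a large constant before the activation and subtract it afterwards. Affine operations between layers are absorbed into the next layer.

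\emph{Depth of a block.} On $[0,1]$, the curve $P$ is an affine function of the $d$ numbers $\varrho(t-\frac{e-1}d)$. So $x^0$ takes two layers, and $h_\theta$ takes $B$ more. On $[0,1]$, the map $Z_D$ is a linear function plus $D-1$ ReLU terms, which can be added up one per layer. Each copy of $Z_2(y)=2y-4\varrho(y-\frac12)$ takes one layer. Along the orbits of the $t_m$, a block is therefore computed by at most $B+\log_2B+C$ layers of width $d$.

\emph{Rounding the input.} Let $X\sim\mu$. By Assumption~\ref{asm}, $\PP(|X_1|>T)\le\eta/4$ for $T=C/\eta$. For $|x_1|\le T$ put $t=(x_1+T)/(2T)$. Let $M=2^R$, with $R$ chosen below. For small $\sigma>0$ let
\[
 \chi(y)=\frac{\varrho(y-\frac12)-\varrho(y-\frac12-\sigma)}{\sigma},\qquad
 \Psi(t)=\frac{1-\zeta}{M}+\sum_{j=1}^R2^{-j}\chi\big(Z_{2^{j-1}}(t)\big).
\]
Keeping the current iterate of $Z_2$ and the partial sum, we compute $\Psi$ in $3R$ layers.

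Outside an exceptional subset of $[0,1]$ of Lebesgue measure at most $R\sigma$, the values of $\chi$ are bits. They form the itinerary of $t$ under $Z_2$, which labels the $M$ dyadic intervals of length $1/M$ bijectively. Away from the exceptional set, $\Psi$ thus maps each of these intervals to its own point $t_m$.

Let $A_m$ be the set of $x$ with $|x_1|\le T$ for which $t$ is not exceptional and $\Psi(t)=t_m$. Let $A_0$ be the rest of $\R^d$. For small $\sigma$, the bounded density gives
\[
 \mu(A_0)\le\frac\eta2,\qquad \mu(A_m)\le\frac{C}{\eta M}\quad(m\ge1).
\]
So every large set $S$ has $|S|\ge2\delta M$, where $\delta=\eta^2/C\le1$. Let $M$ be the least power of two with $\delta M\ge J^K$. Then Lemma~\ref{lem:rank} applies to all large sets.

\emph{Counting layers.} The network applies $\Psi$, then $H_\Theta$, and finally writes the result into the first output coordinate. For $\Theta$ near $\Theta^*$ its value on $A_m$ is $H_\Theta(t_m)\mathbf e_1$. By \eqref{eq:cells} we have $R\le C(K\log B+\log(1/\eta))$, so the depth is at most
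\[
 K(B+C\log B)+C\log(1/\eta).
\]
Take the largest $K$ for which this is at most $L$, and append identity layers to reach depth $L$. If the constant in \eqref{eq:k} is large enough, then positivity of its right-hand side ensures $K\ge1$. We have $K\le L/B$ and
\[
 KB\ge L-\frac{CL\log B}B-B-C\log\frac1\eta .
\]
By Lemma~\ref{lem:rank}, the Jacobians of all large sets have rank at least $k$, for an integer $k$ satisfying \eqref{eq:k}.

\emph{Choosing the cube.} There are finitely many large sets, and each Jacobian has a kernel of codimension at least $k$. A generic $k$-dimensional linear subspace meets all these kernels only in zero. Restrict $\Theta$ to the translate of this subspace through $\Theta^*$. For every large $S$, the map $\Theta\mapsto(H_\Theta(t_m))_{m\in S}$ is then smooth near $\Theta^*$ and has an injective differential there. It is bi-Lipschitz on a small cube $I$ around $\Theta^*$. This is property (b) of Definition~\ref{def:code}.
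\end{proof}

\subsection{Width Two}\label{sec:two}

\begin{proof}[Proof of Lemma~\ref{lem:exist}(ii)]
Choose $a_1<b_1<\dots<a_M<b_M$ such that each set $A_m=\{x:a_m\le x_1\le b_m\}$, and also the remainder $A_0$, has mass at most $1/M$. For $\alpha_1,\dots,\alpha_M>0$ define
\[
 z_0=x_1,\qquad z_m=b_m+\varrho(z_{m-1}-b_m)-\alpha_m\varrho(a_m-z_{m-1}).
\]
Step $m$ takes one layer of width two. It fixes $[b_m,\infty)$, collapses $[a_m,b_m]$ to $b_m$, and stretches everything to the left by $\alpha_m$. A final layer outputs $\varrho(z_M+\beta)\mathbf e_1$.

On $A_m$ the number $z_M+\beta$ has a constant value $y_m$, and
\[
 y_M=b_M+\beta,\qquad y_m-y_{m-1}=(a_m-b_{m-1})\,\alpha_m\cdots\alpha_M .
\]
Hence every vector with $0<y_1<\dots<y_M$ is attained, with weights that depend continuously on it.

Let $k=\lfloor M/2\rfloor-1$, and let $V$ be an $M\times k$ Vandermonde matrix with distinct nodes. Set $y(u)=(1,\dots,M)^\top+Vu$ for $u$ in a small cube around zero. A large set has at least $k$ elements, and any $k$ rows of $V$ are linearly independent. This gives the code.
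\end{proof}

\section{Proof of Lemma~\ref{lem:incomp}: Incompressibility of Codes}\label{sec:incomp}

Fix a $(k,\eta)$-code. For $\nu\in\CD$, $r>0$, and $\eta'>\eta$, let $I_{\eta'}(\nu,r)$ be the set of $u\in I$ for which some coupling of $X\sim\mu$ and $Y\sim\nu$ satisfies
\[
 \PP\big(\|F_u(X)-Y\|\le r\big)\ge\eta' .
\]
The following is a list decoding property.

\begin{lemma}\label{lem:list}
There is a number $\Lambda$, depending only on the code and on $\eta'$, such that every $I_{\eta'}(\nu,r)$ is a union of at most $\Lambda$ sets of diameter at most $\Lambda r$.
\end{lemma}

\begin{proof}
Put $\beta=(\eta'-\eta)/M$. Call a point \emph{heavy} if the closed ball of radius $r$ around it has $\nu$-mass at least $\beta$. Choose a maximal set $\mathcal H$ of heavy points with pairwise distances greater than $2r$. Then $|\mathcal H|\le1/\beta$, and every heavy point is within $2r$ of a point of $\mathcal H$.

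For $u\in I_{\eta'}(\nu,r)$ let $S(u)=\{m:y_m(u)\text{ is heavy}\}$. Splitting according to the set $A_m$ that contains $X$ gives
\[
 \eta'\le\mu(A_0)+\sum_{m\in S(u)}\mu(A_m)+M\beta .
\]
So $S(u)$ is large. Label $u$ by $S(u)$ and, for each $m\in S(u)$, by a point of $\mathcal H$ within $2r$ of $y_m(u)$. There are at most $(1+1/\beta)^M$ labels. If $u$ and $u'$ have the same label, then $\|y_m(u)-y_m(u')\|\le4r$ for all $m$ in a large set. Hence $\|u-u'\|\le4r/c_*$.
\end{proof}

For encoders and filters we use Lebesgue's covering theorem \cite{HW}. It states that if no member of a finite open cover of a $k$-cube meets two opposite faces, then some point lies in at least $k+1$ members.

\begin{lemma}\label{lem:top}
For every $\eta'>\eta$ there is an $r_0>0$ with the following property. Let $g\colon I\to\Omega$ be a continuous map into a separable metric space, and suppose that every fibre of $g$ lies in a set of the form $I_{\eta'}(\nu,r_0)$. Then $\Omega$ has covering dimension at least $k$.
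\end{lemma}

\begin{proof}
Choose $r_0$ such that $3\Lambda^2r_0$ is less than the side length of $I$. We may replace $\Omega$ by its compact subspace $g(I)$.

For $\omega\in\Omega$ let $O_\omega$ be the open $\Lambda r_0$-neighbourhood of $g^{-1}(\omega)$ in $I$. By Lemma~\ref{lem:list}, it is a union of at most $\Lambda$ open sets of diameter at most $3\Lambda r_0$. Its connected subsets have diameter at most $3\Lambda^2r_0$, so none of them meets two opposite faces. The set $\Omega\setminus g(I\setminus O_\omega)$ is an open neighbourhood of $\omega$ whose preimage lies in $O_\omega$.

If $\Omega$ had dimension less than $k$, these neighbourhoods would have a finite open refinement in which every point lies in at most $k$ sets. The connected components of the preimages would form an open cover of $I$ with the same property. A finite subcover would then contradict Lebesgue's theorem.
\end{proof}

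\begin{proof}[Proof of Lemma~\ref{lem:incomp}]
(i) Locally Lipschitz maps on subsets of $\R^n$ do not increase Hausdorff dimension, see \cite[Appendix A]{MW}. So $p(\Omega)$ has Hausdorff dimension less than $k$. Fix $\eta''\in(\eta,\eta')$. We can cover $p(\Omega)$ by countably many $d_P$-balls with centres $\nu_i$ and radii $r_i\le\eta'-\eta''$ such that $\sum_ir_i^k$ is arbitrarily small.

Suppose that $\dTV(p(\omega),(F_u)_*\mu)\le1-\eta'$, and that $p(\omega)$ lies in the $i$-th ball. Glue an optimal total variation coupling to the coupling from Strassen's theorem. This gives $X\sim\mu$ and $Y\sim\nu_i$ with
\[
 \PP(\|F_u(X)-Y\|\le r_i)\ge\eta'-r_i\ge\eta'' .
\]
Thus $u\in I_{\eta''}(\nu_i,r_i)$. By Lemma~\ref{lem:list}, the set of all such $u$ has outer Lebesgue measure at most $\Lambda\sum_i(\Lambda r_i)^k$, so it is a null set. Almost every $u\in I$ gives the required network.

(ii) Multiply the first weight matrix and all biases of $F_u$ by $\lambda>0$. By positive homogeneity of $\varrho$, the new weights $w_\lambda(u)$ realise $\lambda F_u$. Let $\nu_\omega$ be the image of $p(\omega)$ under $y\mapsto y/\lambda$, and put $g(u)=\mathcal E(w_\lambda(u))$. If the claim fails, then $g^{-1}(\omega)\subseteq I_{\eta'}(\nu_\omega,1/\lambda)$ for every $\omega$. For $\lambda=1/r_0$ this contradicts Lemma~\ref{lem:top}.

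(iii) Put $\eta'=1-L\epsilon>\eta$. Push-forwards do not increase $\dTV$. By induction on the layers, an $\epsilon$-invariant family that contains $\mu$ has a member within $L\epsilon$ of $F_*\mu$, for every network $F$ of depth $L$. This contradicts (i).

Now consider a filter with $p(\omega_0)=\mu$. Run it on the layers $f_1,\dots,f_L$ given by $w_\lambda(u)$, and let $\omega_1,\dots,\omega_L$ be its states. The map $g(u)=\omega_L$ is continuous. Gluing the couplings of the individual steps gives random vectors $Y_\ell\sim p(\omega_\ell)$ with
\begin{equation}\label{eq:glue}
 \PP\big(\|Y_\ell-f_\ell(Y_{\ell-1})\|>1\big)\le\epsilon,\qquad \ell=1,\dots,L .
\end{equation}
With probability at least $\eta'$ none of these events occurs. In that case
\[
 \|Y_L-\lambda F_u(Y_0)\|\le\Gamma:=\max_{u'\in I}\sum_{\ell=1}^L\ \prod_{j=\ell+1}^L\|W_j(u')\| ,
\]
where $W_j(u')$ is the $j$-th weight matrix of $F_{u'}$. The first weight matrix does not appear, so $\Gamma$ does not depend on $\lambda$. Hence $g^{-1}(\omega)\subseteq I_{\eta'}(\nu_\omega,\Gamma/\lambda)$. For $\lambda=\Gamma/r_0$ this contradicts Lemma~\ref{lem:top}.
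\end{proof}

\section{Proof of the Reverse Result (Theorem~\ref{thm:reverse})}\label{sec:reverse}

As in \cite[Section 6]{MW}, we describe a distribution by the weights of a network applied to a prototype measure. To keep the depth bounded, we let the mass of this part decrease by at most $\epsilon$ in each layer until it is gone.

\paragraph{Storing the Weights:}
Let $\mu'$ be $\mu$ conditioned on a ball so large that $\dTV(\mu,\mu')\le\epsilon$. Put
\[
 \CN_\ell=\{F_*\mu':F\text{ is a network of depth }\ell\}\subseteq(\CD,d_P).
\]
Since $\mu'$ has compact support, $w\mapsto(F_w)_*\mu'$ is locally Lipschitz.

Go through the first $\ell-1$ layers in order. Divide the incoming weights and bias of each neuron by their largest absolute value, and multiply its outgoing weights by the same number. If the incoming weights and bias are all zero, set the bias to $-1$ instead. The network function does not change, and each of these neurons now has one parameter equal to $\pm1$.

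So $\CN_\ell$ is a finite union of locally Lipschitz images of $\R^{d^2\ell+d}$. Using one more coordinate to number the pieces, it is a regular family with $d^2\ell+d+1$ parameters. The covering dimension of a separable metric space is at most its Hausdorff dimension \cite{HW}, so $\CN_\ell$ has covering dimension at most $d^2\ell+d$.

Part (ii) follows. Take the family $\CN_L$, the encoder $\mathcal E(w)=(F_w)_*\mu'\in\CN_L$, and the inclusion as the decoder.

\paragraph{Fading Out:}
For part (i) let $L=\lceil1/\epsilon\rceil$. The state space is the disjoint union of a point $\omega_0$, the spaces $\{\ell\}\times\CN_\ell\times\R^d$ for $1\le\ell\le L$, and a copy of $\R^d$. Define
\[
 p(\omega_0)=\mu,\qquad p(\ell,\nu,z)=\Big(1-\frac{\ell-1}L\Big)\nu+\frac{\ell-1}L\,\delta_z,\qquad p(z)=\delta_z .
\]
A layer $f$ updates the state by
\begin{gather*}
 \omega_0\mapsto(1,f_*\mu',0),\qquad(\ell,\nu,z)\mapsto(\ell+1,f_*\nu,f(z))\quad\text{for }\ell<L,\\
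 (L,\nu,z)\mapsto f(z),\qquad z\mapsto f(z).
\end{gather*}
Each step has total variation error at most $\epsilon$. The update is continuous, because $(w,\nu)\mapsto(f_w)_*\nu$ is continuous for weak convergence.

The state space is a finite union of locally Lipschitz images of Euclidean spaces of dimension at most $d^2L+2d$, and $p$ is locally Lipschitz in these coordinates. This gives the filter. Numbering the pieces by one more coordinate gives the regular family.

\paragraph{Width One:}
For $d=1$, every network equals a network of depth three \cite[Section 6.1]{MW}. So $\CN_3$ is exactly invariant and contains $f_*\mu'$ for every layer $f$. The state space $\{\omega_0\}\sqcup\CN_3$ therefore suffices, and by the count above it needs five parameters. \qed

\section{Discussion}\label{sec:discussion}

For $d\ge3$, the best worst-case error per layer that $n$ parameters can achieve is $(1+o(1))\,d^2/n$. This rules out families with exponentially small error, and it also shows that the cost is only quadratic in the width. The optimal family is not useful in practice, since it records the network and gradually gives up its mass. Theorem~\ref{thm:main} says that more elaborate families have no asymptotic advantage over it.

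These are worst-case statements about whole distributions. They do not prevent the estimation of a fixed expectation by random sampling. They do show that stronger guarantees for ADF have to use further structure, such as small input noise or random weights.

Two constants remain open. For $d=2$ we only know that $\epsilon N(\epsilon)$ lies asymptotically between $\frac14$ and $4$, because our rounding step needs a third neuron. For bounded weights we obtain the order but not the constant. It would also be interesting to find the cost when all weight matrices of a filter have operator norm at most one, since our filter bounds use expanding layers.

\appendix
\section{Restricting the Size of the Weights}\label{sec:bounded}

We prove Theorem~\ref{thm:bounded}. The filter may move every point by $\epsilon$ in each layer, and we can no longer make this negligible by rescaling. Instead, the network repeatedly restores its activations to a grid while it writes a table into its output.

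Put
\[
 q=\Big\lfloor\frac{d-15}7\Big\rfloor\ge\frac d{28},\qquad K=\Big\lfloor\Big(\frac q{100\epsilon}\Big)^{1/3}\Big\rfloor .
\]
Divide $[0,1]$ into $K$ equal \emph{bins}, with midpoints $g_j=(j-\frac12)/K$. An \emph{address} is a triple $a\in\{1,\dots,K\}^3$, and we write $g_a=(g_{a_1},g_{a_2},g_{a_3})$. A \emph{table} $\vartheta$ has an entry $\vartheta_{ai}\in[-1,1]$ for each address $a$ and each $i\le q$.

\subsection{The Network}

Let $R_j$ be the continuous function that is the identity outside bin $j$, equals $g_j$ within distance $0.49/K$ of $g_j$, and is affine on the two remaining pieces. Its slopes are $0$, $1$ and $50$. So it is the identity plus four ReLU terms with bounded coefficients.

The network has registers $z\in\R^3$ and $y\in\R^q$. The first layer sets $z=(x_1,x_2,x_3)$ and $y=g_2\one$. The remaining layers are grouped into rounds. A round first applies $R_j$ to every register, where $j$ cycles through $1,\dots,K$ from round to round. It then processes a set $\mathcal A$ of at most $q$ addresses by the update
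\begin{equation}\label{eq:write}
 y_i\leftarrow y_i+\sum_{a\in\mathcal A}\vartheta_{ai}\,\varrho\Big(\frac1K-2\|z-g_a\|_1\Big),\qquad i=1,\dots,q .
\end{equation}
In the first $K$ rounds $\mathcal A$ is empty. In the next $\lceil K^3/q\rceil$ rounds every address is processed once.

A round takes four layers. The first computes the terms of $R_j$ and has $5(q+3)\le d$ neurons. The second holds the registers and the numbers $\varrho(\pm(z_e-g_{a_e}))$, and has at most $7q+3\le d$ neurons. The third holds the registers and the ReLU terms of \eqref{eq:write}, and the fourth holds the updated registers.

All weights and biases are bounded by an absolute constant. The same is true of the activations on $[0,1]^d$, because each $z_e$ stays in its closed bin and at most one address contributes to \eqref{eq:write}. For small $\epsilon$ the depth is
\[
 L=1+4\big(K+\lceil K^3/q\rceil\big)\le\frac1{20\epsilon}.
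\]

\subsection{Stability Under Errors}

Run the filter on this network, starting from $\mu$. As in \eqref{eq:glue}, Strassen's theorem gives a chain $Y_0,\dots,Y_L$ whose marginals are the distributions of the filter. With probability at least $1-L\epsilon\ge0.95$, we have $\|Y_\ell-f_\ell(Y_{\ell-1})\|\le\epsilon$ for all $\ell$. On this event, each round acts as the exact round followed by a perturbation of at most $\delta=C_d\,\epsilon$ in each register, where $C_d\ge1$ depends only on $d$. By the choice of $K$, we have $K\delta=o(1/K)$ as $\epsilon\to0$.

Say that $Y_0$ \emph{has address $a$} if each of its first three coordinates is within $0.48/K$ of the corresponding coordinate of $g_a$. For each $a$ this has probability $0.96^3/K^3$. Assume that $Y_0$ has address $a$ and that the event above occurs.

A register within $0.49/K$ of $g_j$ is left unchanged by $R_{j'}$ for $j'\ne j$, and it is reset to $g_j$ by $R_j$. The reset happens once every $K$ rounds, and the drift between resets is $O(K\delta)=o(1/K)$. By induction, $z$ is within $O(K\delta)$ of $g_a$ from round $K$ on. So the ReLU terms in \eqref{eq:write} vanish for all other addresses, and the term for $a$ equals $1/K-O(K\delta)$.

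In the same way, $y_i$ stays within $O(K\delta)$ of $g_2$ until $a$ is processed. If $\vartheta_{ai}=\pm1$, it then moves to within $O(K\delta)$ of $g_{2\pm1}$ and stays there. The other registers $y_{i'}$ have no influence on $z$ or $y_i$.

\subsection{Antipodal Tables}

Let $m=\lfloor qK^3/10\rfloor$, and let $V$ be a $qK^3\times m$ matrix in which any $m$ rows are linearly independent. For $u$ on the unit sphere $S^{m-1}$, let $\vartheta(u)$ be the vector $\lambda Vu$ with its entries clipped to $[-1,1]$. This table is continuous and odd in $u$. By compactness, for large $\lambda$ every $\vartheta(u)$ has fewer than $m$ entries different from $\pm1$.

Hence at least $0.9K^3$ addresses $a$ have an entry $\vartheta_{ai}(u)=\pm1$. Let $i(a)$ be the first such index. These addresses and indices are the same for $u$ and $-u$. Let $O_u$ be the set of outputs for which, for one of these addresses $a$, each $z_e$ lies in the interior of bin $a_e$ and $y_{i(a)}$ lies in the interior of bin $2+\vartheta_{a\,i(a)}(u)$. Then $O_u\cap O_{-u}=\emptyset$.

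Let $\omega(u)$ be the final state of the filter for the table $\vartheta(u)$. It is continuous in $u$, and the previous subsection gives
\[
 p(\omega(u))(O_u)\ge0.9\cdot0.96^3-0.05>\tfrac12 .
\]
Therefore $\omega(u)\ne\omega(-u)$ for all $u$.

By the Menger--N\"obeling theorem \cite{HW}, a separable metric space of dimension at most $n$ embeds in $\R^{2n+1}$. By the Borsuk--Ulam theorem, every continuous map $S^{m-1}\to\R^{m-1}$ identifies a pair of antipodal points. So $2n+1\ge m$. Since $m=(1+o(1))\,q^2/(1000\epsilon)$ and $q\ge d/28$, this proves Theorem~\ref{thm:bounded}. \qed

\end{document}
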